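\documentclass{llncs}
\usepackage{lmodern,amssymb,amsfonts,mathtools}
\usepackage{natbib}
\newtheorem{ConjN}{Conjecture}
\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{As}[Def]{Assumptions}
\newtheorem{Lem}[Def]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mun}{\widehat{\mu}_n}
\newcommand{\cut}{\operatorname{Cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{What Begets Finite Sample Smeariness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tran, Eltzner and Huckemann conjectured that every smeary distribution has
neighbours with \emph{finite sample smeariness} (FSS), and treated the case of
power smeariness. We prove the conjecture on all complete Riemannian manifolds,
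assuming only second moments. For nonsingular distributions we also obtain the
exact order of the maximal modulation. On closed manifolds we then determine all
densities that are $L^p$-limits of FSS densities with diverging maximal
modulation. Smeariness or nonuniqueness is necessary for this precisely when the
squared distance satisfies a dual integrability condition at the mean. If
$p\leq m/(m-1)$, where $m\geq2$ is the dimension, this condition always fails:
every density is such a limit, and a generic density is smeary without obeying any
power law. The exponent is sharp on spheres. On Kendall's planar shape spaces the
threshold is $p=2$.
\end{abstract}

\section{Introduction}

On a manifold, the mean squared error of a Fr\'echet sample mean need not be of
order $1/n$. This effect, called \emph{smeariness}, was found on circles and
spheres by \citet{HH15}, \citet{EH19} and \citet{E22}. Even when the order is
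$1/n$, the error can be far larger than in a Euclidean space. Such \emph{finite
sample smeariness} (FSS) has been studied on circles, tori and spheres by
\citet{HEH20}, \citet{EHH21} and \citet{Pal26}. The following link between the two
effects is Conjecture 1(a) of \citet{TEH21}.

\begin{ConjN}\label{conj}
Every smeary distribution can be approximated by finite sample smeary
distributions.
\end{ConjN}

Their Theorem 6 concerns \emph{power smeary} distributions $P$, whose Fr\'echet
function has a leading term $\sum_jT_j|x_j|^{r+2}$ with $r,T_j>0$ in normal
coordinates at the mean $\mu$. They read off the modulation $\kappa^{-2}$ of
$\kappa\delta_\mu+(1-\kappa)P$ from a central limit theorem. Convergence in
distribution bounds the modulation only from below, while FSS also demands an
upper bound. In a related setting, \citet{Pal26} assumes a uniform moment bound
for this purpose.

We prove Conjecture \ref{conj} with no assumption on the Fr\'echet function, the
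curvature or the cut locus (Theorem \ref{th:conj}). If $P$ is nonsingular, the
maximal modulation of the mixture has exact order $\kappa^{-2}$, and a slight
reweighting of $P$ can replace the atom. On closed manifolds we turn the
implication into an equivalence, by finding all densities that beget FSS in $L^p$
(Theorem \ref{th:iff}). We also decide for which $p<\infty$ smeariness is generic
in the sense of Baire (Theorem \ref{th:generic}). For these $p$, a generic density
is smeary but not power smeary. Theorem \ref{th:examples} gives the threshold for
the usual sample spaces.

Two recent papers come closest. \citet{HEH26} show that means cannot be estimated
uniformly well near a distribution with several means, and Lemma \ref{lem:two}
adapts their two-point argument. \citet{HL26} show that on closed manifolds, and
more general spaces, such distributions are dense in total variation. They add an
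atom and contradict the continuity of a unique mean by a topological argument.
Lemma \ref{lem:degree} also starts from this continuity, but atoms are not
available in $L^p$, and the conclusion does depend on $p$. That quadratic growth
and an entropy bound give rates of convergence is known from \citet{S19} and
\citet{ALP20}. Theorem \ref{th:growth} provides the version of this principle that
we need, under second moments only, together with a matching lower bound.

\section{Setting, Notation and Auxiliary Results}

Throughout, $M$ is a connected complete Riemannian manifold without boundary, of
dimension $m\geq1$, with distance $d$ and volume $\vol$. We use standard facts on
cut loci \citep[Chapter III]{Sakai}: the relation $y\in\cut(x)$ is closed and
symmetric, $d^2$ is smooth off it, $\cut(x)$ is a null set, and the cut time is
continuous on the unit tangent bundle.

\begin{As}
All distributions $P$ on $M$ have a finite Fr\'echet function
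$F(z)=\int d(y,z)^2\,dP(y)$. Its minimizers are the \emph{means} of $P$. For
i.i.d.\ $X,X_1,\ldots,X_n\sim P$, a minimizer $\mun$ of
$F_n(z)=\frac1n\sum_jd(X_j,z)^2$ is chosen by a fixed measurable, possibly
randomized, rule that does not depend on $P$.
\end{As}

\begin{Def}
Let $P$ have a unique mean $\mu$ and variance $V:=F(\mu)>0$. Put
\[
V_n:=\EE[d(\mun,\mu)^2],\quad \fm_n:=\frac{nV_n}{V},\quad
\fm_*:=\sup_n\fm_n,\quad
\gamma:=\inf_{z\neq\mu}\frac{F(z)-F(\mu)}{d(z,\mu)^2}.
\]
We call $\fm_n$ the \emph{modulation} and $\gamma$ the \emph{growth constant}. As
in \citet{TEH21}, $P$ is \emph{FSS} if $1<\fm_*<\infty$ and \emph{smeary} if
$\fm_*=\infty$.
\end{Def}

Note that $\fm_1=1$. Superscripts indicate the distribution, and the statement
$\gamma^Q>0$ includes uniqueness of the mean of $Q$. We call $P$
\emph{nonsingular} if its absolutely continuous part is not zero. Equivalently,
\begin{equation}\label{eq:U}
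P\geq aU\quad\text{for some } a>0,
\end{equation}
where $U$ is the uniform distribution on some compact set of positive volume.

For any point $\mu$, let $B_t$ be the closed ball of radius $t$ about $\mu$, and
let $\xi_z(y):=d(y,z)^2-d(y,\mu)^2$. The triangle inequality gives
\begin{align}
\xi_z(y)&\geq d(z,\mu)^2-2d(z,\mu)\,d(y,\mu),\label{eq:tri}\\
|\xi_z(y)-\xi_{z'}(y)|&\leq2\big(d(y,\mu)+R\big)\,d(z,z')
\quad\text{for }z,z'\in B_R.\label{eq:lip}
\end{align}
Integrating \eqref{eq:tri}, we get
\begin{equation}\label{eq:far}
F(z)-F(\mu)\geq\tfrac12d(z,\mu)^2\quad\text{if }d(z,\mu)\geq4\sqrt{F(\mu)}.
\end{equation}
With independent uniform signs $\tau_j$, independent of the sample, set
\[
Z_n(z):=\frac1n\sum_{j=1}^n\big(\xi_z(X_j)-\EE\,\xi_z(X)\big),\qquad
Y_n(z):=\frac1n\sum_{j=1}^n\tau_j\,\xi_z(X_j).
\]
We write $\EE_\tau$ for expectation over the signs alone.

\begin{Lem}\label{lem:chain}
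Let $\exp_\mu$ be $\Lambda$-Lipschitz on the ball of radius $R$ in $T_\mu M$, and
put $L_n^2:=\frac4n\sum_j(d(X_j,\mu)+R)^2$. There is $A=A(m,\Lambda)$ with
\[
\Big(\EE_\tau\sup_{B_t}|Y_n|^4\Big)^{1/4}\leq\frac{AL_nt}{\sqrt n}
\quad\text{for }0<t\leq R.
\]
\end{Lem}

\begin{proof}
We have $Y_n(\mu)=0$. By \eqref{eq:lip} and Hoeffding's inequality, $Y_n$ is,
given the sample, sub-Gaussian for the metric $L_nd/\sqrt n$. As the image of a
Euclidean ball under $\exp_\mu$, the ball $B_t$ is covered by at most
$(3\Lambda/u)^m$ balls of radius $ut$, for $0<u\leq1$. Dudley's entropy bound
\citep[Section 2.2]{VW} thus bounds the $\psi_2$-Orlicz norm of the supremum,
hence its $L^4$ norm, by a universal multiple of
$L_ntn^{-1/2}\int_0^1\sqrt{m\log(3\Lambda/u)}\,du$. \qed
\end{proof}

\begin{Lem}\label{lem:nondeg}
Let $U$ be uniform on a compact set of positive volume, $\mu\in M$ and $R>0$.
There is $c>0$ such that $\int|\xi_z-b|\,dU\geq c\,d(z,\mu)$ for all $z\in B_R$
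and $b\in\mathbb R$.
\end{Lem}

\begin{proof}
Otherwise there are $z_k\in B_R\setminus\{\mu\}$ such that the $L^1(U)$-distance
from $\xi_{z_k}/d(z_k,\mu)$ to the constants tends to zero. By \eqref{eq:lip},
these functions are uniformly bounded on the support of $U$. Along a subsequence
they converge almost everywhere, either to $\xi_z/d(z,\mu)$ with $z\neq\mu$, or to
$-2\langle\log_\mu(\cdot),v\rangle$ with $|v|=1$. The limit is $U$-a.s.\ constant.
However, off a closed null set both limits are smooth without critical points:
$\nabla\xi_z(y)=2(\log_y\mu-\log_yz)\neq0$, and $\log_\mu$ is a local
diffeomorphism. So their level sets are null, a contradiction. \qed
\end{proof}

The next proof is a variant of the classical construction of exposed points as
farthest points \citep{St35}.

\begin{Lem}\label{lem:tilt}
Let $P$ be nonsingular, with one or several means, and let $0<\varepsilon<1$.
There is a distribution $Q$ with $(1-\varepsilon)P\leq Q\leq(1+\varepsilon)P$ and
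$\gamma^Q>0$.
\end{Lem}

\begin{proof}
Take $a,U$ from \eqref{eq:U}, fix $o\in M$ and consider the centred functions
$g_z:=d(\cdot,z)^2-F^U(z)$ in $L^2(U)$. On the support of $U$ we have
$|g_z|\leq C(1+d(z,o))$, while $F(z)\geq\frac12d(z,o)^2-F(o)$. Hence, for small
$\lambda>0$,
\[
\Phi(z):=F(z)-\lambda\|g_z\|^2
\]
attains its minimum at a point $\nu$ in a ball that does not depend on $\lambda$.
Choose $\lambda$ so small that $2\lambda|g_\nu|\leq\varepsilon a$ on the support
of $U$. Then $Q:=P-2\lambda g_\nu U$ is a probability measure between
$(1-\varepsilon)P$ and $(1+\varepsilon)P$, and
\[
F^Q(z)=F(z)-2\lambda\langle g_\nu,g_z\rangle
=\Phi(z)+\lambda\|g_z-g_\nu\|^2-\lambda\|g_\nu\|^2 .
\]
Thus $F^Q(z)-F^Q(\nu)\geq\lambda\|g_z-g_\nu\|^2$. Now Lemma \ref{lem:nondeg} and
\eqref{eq:far}, applied at $\nu$, give $\gamma^Q>0$. \qed
\end{proof}

\section{All Smeariness Begets Finite Sample Smeariness}

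The maximal modulation is governed by the growth constant. We set
$0^{-2}:=\infty$.

\begin{Th}\label{th:growth}
Let $P$ have a unique mean $\mu$ and $V>0$, and let $R\geq4\sqrt V$.
\begin{itemize}
\item[(i)] We have $\fm_*\leq16+C\gamma^{-2}$, where $C$ depends only on $m$ and
on a Lipschitz constant of $\exp_\mu$ on the ball of radius $R$.
\item[(ii)] Under \eqref{eq:U} we have $\fm_*\geq c\gamma^{-2}$, where $c>0$
depends only on $M,\mu,R,a,U$.
\end{itemize}
In particular, a nonsingular $P$ is smeary if and only if $\gamma=0$.
\end{Th}

\begin{proof}
(i) We may assume $\gamma>0$ and $R=4\sqrt V$. Put $D:=d(\mun,\mu)$ and
$\bar d:=\frac1n\sum_jd(X_j,\mu)$. By \eqref{eq:tri}, $D\leq2\bar d$. If $D>R$,
then $\bar d>2\sqrt V\geq2\EE\bar d$, so that $D\leq4(\bar d-\EE\bar d)$. Hence
\begin{equation}\label{eq:tail}
\EE[D^2;D>R]\leq16V/n .
\end{equation}
Next, $\gamma D^2\leq F(\mun)-F(\mu)\leq-Z_n(\mun)$, and therefore
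$\gamma D^2\leq-2Z_n(\mun)-\gamma D^2$. We symmetrize while keeping the negative
quadratic term, a device taken from \citet{LRS15}. With an independent copy
$(X_j')$ of the sample, Jensen's inequality gives
\begin{align*}
\gamma\,\EE[D^2;D\leq R]
&\leq\EE\sup_{z\in B_R}\big(-2Z_n(z)-\gamma d(z,\mu)^2\big)\\
&\leq\EE\sup_{z\in B_R}\Big(\frac2n\sum_j\tau_j\big(\xi_z(X'_j)-\xi_z(X_j)\big)
-\gamma d(z,\mu)^2\Big)\\
&\leq\EE\sup_{z\in B_R}\big(4Y_n(z)-\gamma d(z,\mu)^2\big).
\end{align*}
Condition on the sample. Put $s:=4AL_n/\sqrt n$ and $t_k:=2^ks/\gamma$, and let
$S_k$ be the supremum of $4|Y_n|$ on $B_{t_k}\cap B_R$. The last supremum in the
display is at most $S_0+\sum_{k\geq0}(S_{k+1}-\gamma t_k^2)_+$. We have
$\EE_\tau S_k^4\leq s^4t_k^4$ by Lemma \ref{lem:chain}, and
$(u-b)_+\leq u^4/b^3$ for $b>0$. So the conditional expectation is at most
\[
st_0+\sum_{k\geq0}\frac{16s^4}{\gamma^3t_k^2}\leq\frac{23s^2}{\gamma}.
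\]
As $\EE L_n^2\leq100V$, we get $\EE[D^2;D\leq R]\leq CV/(n\gamma^2)$. Together
with \eqref{eq:tail} this proves (i).

(ii) Let $z\in B_R$ and $t:=d(z,\mu)>0$. By symmetrization, Khintchine's
inequality, the Cauchy--Schwarz inequality and Lemma \ref{lem:nondeg},
\[
\EE|Z_n(z)|\geq\frac{\EE|\xi_z(X)-\EE\,\xi_z(X)|}{2\sqrt{2n}}
\geq\frac{8c_1t}{\sqrt n}
\]
for some $c_1>0$. Since $Z_n(z)$ is centred, its negative part has expectation at
least $4c_1t/\sqrt n$. Also $\EE Z_n(z)^2\leq16R^2t^2/n$ by \eqref{eq:lip}. The
Paley--Zygmund inequality yields
\[
\Prb\{Z_n(z)\leq-2c_1t/\sqrt n\}\geq2\beta,\qquad\beta:=c_1^2/(8R^2).
\]
Put $\delta:=\min\{1,\beta c_1/(8AR)\}$. Symmetrization and Lemma \ref{lem:chain}
give $\EE\sup_{B_{\delta t}}|Z_n|\leq8AR\delta t/\sqrt n$, so that
\[
\Prb\Big\{\sup_{B_{\delta t}}|Z_n|\geq c_1t/\sqrt n\Big\}\leq\beta .
\]
Suppose that $F(z)-F(\mu)\leq c_1t/\sqrt n$. Then, with probability at least
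$\beta$,
\[
F_n(z)-F_n(\mu)\leq-c_1t/\sqrt n<F_n(z')-F_n(\mu)
\quad\text{for all }z'\in B_{\delta t},
\]
and hence $\mun\notin B_{\delta t}$. We have shown
\begin{equation}\label{eq:low}
F(z)-F(\mu)\leq c_1t/\sqrt n\quad\Longrightarrow\quad V_n\geq\beta\delta^2t^2 .
\end{equation}
Let $\gamma_0:=\min\{1/2,c_1/R\}$. If $\gamma\geq\gamma_0$, then
$\fm_*\geq1\geq\gamma_0^2\gamma^{-2}$. Otherwise take
$\gamma<\gamma'<\gamma_0$ and $z\neq\mu$ with $F(z)-F(\mu)\leq\gamma't^2$. By
\eqref{eq:far}, $t\leq R$. Thus $N:=(c_1/(\gamma't))^2\geq1$, and \eqref{eq:low}
applies with $n:=\lfloor N\rfloor\geq N/2$. It gives
$nV_n\geq\beta\delta^2c_1^2/(2\gamma'^2)$. Now use $V\leq R^2$ and let
$\gamma'\downarrow\gamma$. \qed
\end{proof}

\begin{Th}\label{th:conj}
Let $P$ be any smeary distribution on $M$, with mean $\mu$, and put
$P_\kappa:=\kappa\delta_\mu+(1-\kappa)P$ for $0<\kappa<1$.
\begin{itemize}
\item[(i)] There is $C$ with $\fm_*^{P_\kappa}\leq C\kappa^{-2}$ for all $\kappa$,
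and $\fm_*^{P_\kappa}\to\infty$ as $\kappa\to0$. In particular, $P_\kappa$ is FSS
for all small $\kappa$, and Conjecture \ref{conj} holds.
\item[(ii)] If $P$ is nonsingular, there is $c>0$ with
$\fm_*^{P_\kappa}\geq c\kappa^{-2}$ for all $\kappa$.
\item[(iii)] If $P$ is nonsingular, then for all $0<\varepsilon<1$ and $K>1$ there
is an FSS distribution $Q$ with $(1-\varepsilon)P\leq Q\leq(1+\varepsilon)P$ and
$\fm_*^Q\geq K$.
\end{itemize}
\end{Th}

\begin{proof}
Theorem \ref{th:growth}(i) gives $\gamma^P=0$. Since
$F^{P_\kappa}=\kappa d(\cdot,\mu)^2+(1-\kappa)F$, the mixture has unique mean
$\mu$, variance $(1-\kappa)V$ and growth constant $\kappa$. The upper bound now
follows from Theorem \ref{th:growth}(i) with $R=4\sqrt V$. From
$P_\kappa^{\otimes n}\geq(1-\kappa)^nP^{\otimes n}$ we obtain
$\fm_n^{P_\kappa}\geq(1-\kappa)^{n-1}\fm^P_n$. Hence
$\liminf_{\kappa\to0}\fm_*^{P_\kappa}\geq\fm_n^P$ for every $n$, which proves (i).

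For $\kappa\leq1/2$ we have $P_\kappa\geq\frac a2U$, and (ii) follows from Theorem
\ref{th:growth}(ii). For $\kappa>1/2$ it follows from $\fm_1=1$.

For (iii), let $Q_\varepsilon$ be given by Lemma \ref{lem:tilt}, with mean
$\nu_\varepsilon$. Its maximal modulation is finite by Theorem
\ref{th:growth}(i). As $(1-\varepsilon)F\leq F^{Q_\varepsilon}\leq(1+\varepsilon)F$,
we have $V^{Q_\varepsilon}\to V$ and $\nu_\varepsilon\to\mu$ for
$\varepsilon\to0$. Moreover
$V_n^{Q_\varepsilon}\geq(1-\varepsilon)^n\,\EE^P[d(\mun,\nu_\varepsilon)^2]$. By
Fatou's lemma, $\liminf_{\varepsilon\to0}\fm_*^{Q_\varepsilon}\geq\fm_n^P$ for
every $n$. \qed
\end{proof}

\section{What Else Begets Finite Sample Smeariness}

From now on $M$ is closed, and $\vol$ is rescaled to total mass one. Let $\cP$ be
the space of all distributions, with the total variation distance. For
$1\leq p<\infty$, let $\cP_p$ be the space of those with a density in $L^p(\vol)$,
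with the $L^p$ distance. These are complete metric spaces, and $\cX$ stands for
any one of them. If $p>1$, then $q:=p/(p-1)$.

\begin{Def}
A distribution $P\in\cX$ \emph{begets FSS in $\cX$} if there are FSS distributions
$Q_k\to P$ in $\cX$ with $\fm_*^{Q_k}\to\infty$. For $v\in T_xM$ put
\[
\Delta_{x,v}(y):=d(y,\exp_xv)^2+d(y,\exp_x(-v))^2-2d(y,x)^2 .
\]
A point is \emph{$q$-regular} if there are a neighbourhood $W$ of it and a
constant $C$ such that $\|\Delta_{x,v}\|_q\leq C|v|^2$ for all $x\in W$ and
$v\in T_xM$.
\end{Def}

\begin{Th}\label{th:iff}
Let $M$ be closed.
\begin{itemize}
\item[(i)] For $1<p<\infty$, a distribution $P\in\cP_p$ begets FSS in $\cP_p$ if
and only if it has several means, or it is smeary, or its mean is not $q$-regular.
\item[(ii)] In $\cP$, and in $\cP_p$ whenever $p(m-1)\leq m$, every distribution
begets FSS.
\end{itemize}
\end{Th}

The proof rests on four lemmas. Call $w\in T_xM$ \emph{minimal for $y$} if
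$\exp_xw=y$ and $|w|=d(x,y)$. The squared distance on a closed manifold is
uniformly semiconcave \citep[Section 3]{CMS01}: there is $C_0$ such that
$d(y,\exp_xv)^2\leq d(y,x)^2-2\langle w,v\rangle+\frac12C_0|v|^2$ for all $x,y,v$
and all $w$ minimal for $y$. If $w,w'$ are both minimal for $y$, it follows that
\begin{equation}\label{eq:semi}
\Delta_{x,v}(y)\leq-2\langle w-w',v\rangle+C_0|v|^2,
\quad\text{and in particular}\quad\Delta_{x,v}\leq C_0|v|^2 .
\end{equation}

Let $\underline V_n(Q)$ and $\overline V_n(Q)$ be the minimum and the maximum of
$\EE^Q[d(\mun,z)^2]$ over all means $z$ of $Q$. This expectation is continuous in
$(Q,z)\in\cX\times M$, because $Q\mapsto Q^{\otimes n}$ is continuous in total
variation. Also, the set of pairs $(Q,z)$ with $z$ a mean of $Q$ is closed. Since
$M$ is compact, $\underline V_n$ is lower semicontinuous, while $\overline V_n$
and the diameter of the set of means are upper semicontinuous. Finally,
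nonsingular distributions are dense in $\cX$, so by Lemma \ref{lem:tilt},
\begin{equation}\label{eq:dense}
\{Q\in\cX:\gamma^Q>0\}\text{ is dense in }\cX .
\end{equation}

\begin{Lem}\label{lem:two}
If $P\in\cX$ has several means, there is $\delta>0$ such that, for every $n$, $P$
lies in the closure of the open set $\{\underline V_n>\delta^2\}$. Moreover, $P$
begets FSS in $\cX$.
\end{Lem}

\begin{proof}
Take two means at distance $8\delta>0$ and fix $n$. One of them, say $\mu$,
satisfies $\EE^P[d(\mun,\mu)^2]^{1/2}\geq4\delta$. Let $U$ be uniform on the ball
$B_\delta$ about $\mu$, and put $Q_\lambda:=(1-\lambda)P+\lambda U$. As $\mu$
minimizes $F^P$, every mean $z$ of $Q_\lambda$ satisfies
$F^U(z)\leq F^U(\mu)\leq\delta^2$, so $d(z,\mu)\leq2\delta$. Therefore
$\liminf_{\lambda\to0}\underline V_n(Q_\lambda)\geq4\delta^2$, which is the first
claim. By \eqref{eq:dense} and Theorem \ref{th:growth}(i), every neighbourhood of
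$P$ then contains some $Q$ with $n\delta^2/\diam(M)^2\leq\fm_*^Q<\infty$. \qed
\end{proof}

\begin{Lem}\label{lem:degree}
Let $1<p<\infty$, and let $P$ be nonsingular with a unique mean $\mu$ that is not
$q$-regular. For every $\varepsilon>0$ there is a distribution $P+h\,\vol$ with
$\|h\|_p\leq\varepsilon$ that has several means.
\end{Lem}

\begin{proof}
Assume that, for some $\varepsilon$, all these distributions have unique means. We
show that $\mu$ is $q$-regular.

Choose $U$ in \eqref{eq:U} with support disjoint from $\cut(\mu)$. Identify
$T_\mu M$ with $\mathbb R^m$ and put
\[
\ell(y):=\log_\mu y-\int\log_\mu dU,\qquad G(z):=\int\xi_z\,\ell\,dU .
\]
Then $G$ is continuous on $M$ and smooth near $\mu$, with $G(\mu)=0$ and
differential $-2\int\ell\ell^T\,dU$ at $\mu$. This matrix is invertible because
$U$ is absolutely continuous. Thus $G$ restricts to a chart on an open
neighbourhood $W$ of $\mu$.

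For $g\geq0$ with $\|g\|_p\leq1$, for $|\theta|\leq\theta_0$ and for
$0<\eta\leq\theta_0$, let
\[
Q_\theta:=P-\Big(\langle\theta,\ell\rangle+\eta\int g\,d\vol\Big)U+\eta g\,\vol .
\]
Fix $\theta_0>0$ so small that, for all such $g,\theta,\eta$, the measure
$Q_\theta-\eta g\,\vol$ is nonnegative, the density of $Q_\theta-P$ has $L^p$ norm
at most $\varepsilon$, and all means of $Q_\theta$ lie in $W$. Then $Q_\theta$ has
a unique mean $\mu_\theta$, and by uniqueness $\mu_\theta$ is continuous in
$\theta$. Up to an additive constant,
\[
F^{Q_\theta}=F-\langle\theta,G\rangle+\eta\Psi
\quad\text{with }|\Psi|\leq\diam(M)^2 .
\]
Since $\mu$ minimizes $F$, \eqref{eq:semi} gives
$F(\exp_\mu v)-F(\mu)\leq\int\Delta_{\mu,v}\,dP\leq C_0|v|^2$. So at the point
$z\in W$ with $G(z)=s\theta$ we have
$F(z)-\langle\theta,G(z)\rangle\leq F(\mu)-s|\theta|^2+O(s^2)$ as
$s\downarrow0$. Hence there is $b>0$, independent of $g$ and $\eta$, with
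\[
\min_M\big(F-\langle\theta,G\rangle\big)\leq F(\mu)-2b
\quad\text{for }|\theta|=\theta_0 .
\]
Now fix $\eta$ with $2\eta\diam(M)^2\leq b$. For $|\theta|=\theta_0$ we obtain
$F(\mu_\theta)-\langle\theta,G(\mu_\theta)\rangle\leq F(\mu)-b$, and so
$\langle\theta,G(\mu_\theta)\rangle\geq b$.

Let $x\in W$ with $|G(x)|<b/\theta_0$. The continuous vector field
$\theta\mapsto G(\mu_\theta)-G(x)$ points strictly outwards on the sphere
$|\theta|=\theta_0$, so by Brouwer's theorem it has a zero. Thus, for every $g$,
the point $x$ is the mean of some $Q_\theta$. As $Q_\theta-\eta g\,\vol$ is
nonnegative with mass at most one, \eqref{eq:semi} yields
\[
0\leq\int\Delta_{x,v}\,dQ_\theta\leq C_0|v|^2+\eta\int g\,\Delta_{x,v}\,d\vol
\quad\text{for all }v\in T_xM .
\]
Since $g$ was arbitrary, the negative part of $\Delta_{x,v}$ has $L^q$ norm at
most $C_0|v|^2/\eta$. The positive part is at most $C_0|v|^2$. So $\mu$ is
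$q$-regular. \qed
\end{proof}

\begin{Lem}\label{lem:sobolev}
If $1<q<\infty$ and $q\geq m$, then no point of $M$ is $q$-regular.
\end{Lem}

\begin{proof}
Suppose some point is $q$-regular. Work in a small open coordinate ball $B$ around
it, and write $u_y:=d(y,\cdot)^2$. These functions are uniformly Lipschitz, and
$\exp_xv=x+v+O(|v|^2)$. So for every $v\in\mathbb R^m$,
\[
\int_M\int_B\Big|\frac{u_y(x+tv)+u_y(x-tv)-2u_y(x)}{t^2}\Big|^q\,dx\,d\vol(y)
\]
stays bounded as $t=1/k\to0$. By Fatou's lemma, for almost every $y$ the inner
integral stays bounded along a subsequence. By weak compactness, the
distributional derivative $\partial_v^2u_y$ then lies in $L^q(B)$. Taking $v=e_i$
and $v=e_i+e_j$, we find $u_y\in W^{2,q}(B)\subset W^{2,m}(B)$ for almost every
$y$.

Fix such a $y$ and any $x\in B$. On the unit ball of $\mathbb R^m$ consider
$\phi_t(v):=(u_y(x+tv)-u_y(x))/t$. By the first variation formula, $\phi_t$
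converges boundedly, as $t\downarrow0$, to
\[
\phi(v):=\min\{-2\langle w,v\rangle_x:\ w\in T_xM\text{ minimal for }y\}.
\]
On the other hand,
\[
\int_{|v|<1}|D^2\phi_t|^m\,dv=\int_{|x'-x|<t}|D^2u_y|^m\,dx'\longrightarrow0 .
\]
By the Poincar\'e inequality, applied twice, the $L^m$ distance from $\phi_t$ to
the affine functions tends to zero. Hence $\phi$ is affine, which forces the
minimal vector $w$ to be unique.

By \citet{B77}, the points joined to $y$ by at least two minimizing geodesics are
dense in $\cut(y)$. We conclude that $\cut(y)\cap B=\emptyset$ for almost every
$y$. But the set of $y$ with $\cut(y)\cap B\neq\emptyset$ is open, by continuity
of the cut time, and it contains the nonempty set $\cut(x)$ for each $x\in B$.
This is a contradiction. \qed
\end{proof}

\begin{Lem}\label{lem:stable}
Let $1<p<\infty$, and let $P\in\cP_p$ have $\gamma>0$ and a $q$-regular mean
$\mu$. On some neighbourhood of $P$ in $\cP_p$, means are unique and $\fm_*$ is
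bounded.
\end{Lem}

\begin{proof}
For $y\notin\cut(x)$, let $H_{x,v}(y):=\lim_{t\to0}t^{-2}\Delta_{x,tv}(y)$. This
is the Hessian of $d(y,\cdot)^2$ at $x$, evaluated at $(v,v)$. By Fatou's lemma,
$\|H_{x,v}\|_q\leq C|v|^2$ for $x$ near $\mu$. A bounded sequence in $L^q$ that
converges almost everywhere converges weakly, and $P$ has a density in $L^p$.
Therefore, for $x$ near $\mu$,
\[
J(x,v):=\int H_{x,v}\,dP=\lim_{t\to0}t^{-2}\int\Delta_{x,tv}\,dP ,
\]
and $J$ is continuous. By definition of $\gamma$, $J(\mu,v)\geq2\gamma|v|^2$.
Choose $\rho>0$ so small that $B_\rho$ is strongly convex, and that both
$J(x,v)\geq\gamma|v|^2$ and the bound defining $q$-regularity hold for
$x\in B_{2\rho}$.

By Schwarz's theorem, a continuous function on an interval whose symmetric second
derivative is everywhere nonnegative is convex. Applied along geodesics, this
gives
\[
\int\Delta_{x,v}\,dP\geq\gamma|v|^2\quad\text{for }x\in B_\rho,\ |v|\leq\rho .
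\]
By H\"older's inequality, the same holds with $\gamma/2$ for all $Q$ near $P$ in
$\cP_p$. For every unit speed geodesic $\sigma$ in $B_\rho$, the continuous
function $F^Q(\sigma(t))-\gamma t^2/4$ is then locally midpoint convex, hence
convex. Further, there is $\eta>0$ such that $F^Q\geq\min F^Q+\eta$ outside
$B_\rho$ for all $Q$ near $P$. So every mean $\nu$ of $Q$ lies in $B_\rho$, and
$F^Q(z)-F^Q(\nu)\geq\frac\gamma4d(z,\nu)^2$ for $z\in B_\rho$. Thus
$\gamma^Q\geq\min\{\gamma/4,\eta/\diam(M)^2\}$. The claim follows from Theorem
\ref{th:growth}(i), whose constant is uniform on a closed manifold. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:iff}]
The set of distributions that beget FSS in $\cX$ is closed. By Lemma
\ref{lem:two}, it contains all distributions with several means.

(i) A smeary $P\in\cP_p$ begets FSS in $\cP_p$ by Theorem \ref{th:conj}(iii). If
the mean of $P$ is unique but not $q$-regular, then by Lemma \ref{lem:degree} $P$
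is a limit of distributions with several means, so it begets FSS. In the remaining
case, $P$ has a unique $q$-regular mean and is not smeary. Then $\gamma>0$ by
Theorem \ref{th:growth}(ii), and by Lemma \ref{lem:stable} $P$ does not beget FSS.

(ii) For $p>1$ the condition $p(m-1)\leq m$ means $q\geq m$. Lemmas
\ref{lem:degree} and \ref{lem:sobolev} then show that distributions with several
means are dense in $\cP_p$. They are also dense in $\cP_1$ and in $\cP$: apply the
two lemmas with any one such $p>1$, and use $\|h\|_1\leq\|h\|_p$ and the density
of nonsingular distributions. \qed
\end{proof}

\section{Generic Smeariness}

A property is \emph{generic} if it holds on a countable intersection of dense open
sets. Where every distribution begets FSS, smeariness turns out to be the rule.

\begin{Th}\label{th:generic}
Let $M$ be closed. For $1<p<\infty$ the following are equivalent:
\begin{itemize}
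\item[(a)] no point of $M$ is $q$-regular;
\item[(b)] every distribution in $\cP_p$ begets FSS in $\cP_p$;
\item[(c)] a generic distribution in $\cP_p$ is smeary.
\end{itemize}
They hold whenever $p(m-1)\leq m$. Let $\cX$ be $\cP$, $\cP_1$, or $\cP_p$ with
(a) in force, and let $0<b_n\to\infty$. Then a generic $P\in\cX$ has a unique mean
and satisfies
\begin{equation}\label{eq:osc}
\liminf_{n\to\infty}\frac{\fm_n}{b_n}=0,\qquad
\limsup_{n\to\infty}\frac{\fm_n}{n/b_n}=\infty .
\end{equation}
\end{Th}

\begin{proof}
We begin with the last assertion. For $k\in\mathbb N$, let $\mathcal A_k$ consist
of the distributions whose set of means has diameter less than $1/k$, and put
\[
\mathcal B_k:=\bigcup_{n\geq k}\{n\overline V_n<b_n/k\},\qquad
\mathcal C_k:=\bigcup_{n\geq k}\{b_n\underline V_n>k\}.
\]
All three sets are open in $\cX$. By Theorem \ref{th:growth}(i),
$\mathcal A_k\cap\mathcal B_k$ contains the dense set in \eqref{eq:dense}. By
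Lemma \ref{lem:two}, with $n\geq k$ chosen so that $b_n\delta^2>k$, the closure of
$\mathcal C_k$ contains every distribution with several means. These are dense in
$\cX$, by Lemma \ref{lem:degree} under (a), and by the proof of Theorem
\ref{th:iff}(ii) for $\cP$ and $\cP_1$. Every member of
$\bigcap_k(\mathcal A_k\cap\mathcal B_k\cap\mathcal C_k)$ has a unique mean, is
not a point mass, and satisfies \eqref{eq:osc}.

The choice $b_n=n$ shows that (a) implies (c), and (a) implies (b) by Theorem
\ref{th:iff}(i). Conversely, suppose that the open set of $q$-regular points is
not empty. The uniform distribution on a sufficiently small ball about one of its
points has all its means in this set, and so have all nearby distributions. By
\eqref{eq:dense}, one of them satisfies the hypotheses of Lemma \ref{lem:stable}.
So $\fm_*$ is bounded on a nonempty open subset of $\cP_p$. Then (b) fails, and by
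Baire's theorem so does (c). Finally, Lemma \ref{lem:sobolev} gives (a) when
$p(m-1)\leq m$. \qed
\end{proof}

If $P$ is nonsingular and $r$-power smeary, then \eqref{eq:low}, with $t$ a small
multiple of $n^{-1/(2r+2)}$, gives $\fm_n\geq cn^{r/(r+1)}$. This is incompatible
with \eqref{eq:osc} for $b_n=\log(n+1)$. Hence, on every closed manifold, a
generic density in $L^1$ is smeary but not power smeary. Theorem \ref{th:conj}
applies to it, while the theorem of \citet{TEH21} does not.

\section{Spheres, Tori and Shape Spaces}

For the usual sample spaces, $q$-regularity can be decided completely.

\begin{Th}\label{th:examples}
Let $M$ be closed and $1<q<\infty$.
\begin{itemize}
\item[(i)] If $M$ is not simply connected, no point is $q$-regular.
\item[(ii)] Let $M$ be $\mathbb S^m$ with $m\geq2$, $\mathbb CP^l$, $\mathbb HP^l$
or $\mathbb OP^2$, with its standard metric, and let $k=m,2,4,8$, respectively, be
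the codimension of its cut loci. Then every point is $q$-regular if $q<k$, and no
point is if $q\geq k$.
\end{itemize}
\end{Th}

\begin{proof}
(i) Fix $x$, and let $N$ be the set of points $y$ joined to $x$ by two minimizing
geodesics that are not homotopic with fixed endpoints. There is $\alpha>0$ such
that the corresponding minimal vectors always satisfy $|w-w'|\geq\alpha$. Indeed,
two paths with common endpoints that stay closer than the injectivity radius are
homotopic.

The $t$-neighbourhood of $N$ has volume at least $ct$ for small $t$. To see this,
take a lift $\tilde x$ of $x$ to the universal cover. Let $\psi$ be the distance
from $\tilde x$ minus the distance from the set of all other lifts. The zeros of
$\psi$ project into $N$. Consider a thin compact tube around a minimizing geodesic
from $\tilde x$ to another lift. As $\psi<0$ at one end and $\psi>0$ at the other,
every longitudinal fibre contains a zero. By Fubini's theorem, the points of the
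tube within distance $t$ of a zero have volume at least a multiple of $t$. The
covering map has bounded multiplicity on the tube, which gives the volume bound.

Let $e_1,\ldots,e_m$ be an orthonormal basis of $T_xM$. By \eqref{eq:semi},
interchanging $w$ and $w'$ if necessary,
$\min_i\Delta_{x,te_i}\leq-\alpha t/\sqrt m$ on $N$ for small $t$. The functions
$\Delta_{x,v}$ are $8\diam(M)$-Lipschitz. So $\sum_i|\Delta_{x,te_i}|\geq c't$ on
a set of volume at least $c't$, for some $c'>0$. Therefore
$\sum_i\|\Delta_{x,te_i}\|_q\geq(c't)^{1+1/q}$, which is not $O(t^2)$.

(ii) Scale the diameter to $\pi/2$. For $r=d(x,y)<\pi/2$, the Hessian of
$d(y,\cdot)^2$ at $x$ has eigenvalues $2$, $2r\cot r$ and $4r\cot2r$, with
multiplicities $1$, $m-k$ and $k-1$. Under $\vol$, the distance $r$ has density
proportional to $\sin^{m-k}(r)\sin^{k-1}(2r)$. Both facts follow from the Jacobi
fields of these spaces \citep[Chapter 3]{Besse}. So the norm of the Hessian lies
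in $L^q$, as a function of $y$, exactly if $\int_0^1s^{k-1-q}\,ds<\infty$, that
is, if $q<k$. By Fatou's lemma and polarization, this is necessary for
$q$-regularity.

Now let $q<k$. By homogeneity, $\|H_{x,v}\|_q\leq C|v|^2$ for all $x$ and $v$. The
geodesic $\sigma(s)=\exp_x(sv)$ is an orbit of a one-parameter group of
isometries. Hence $\bigcup_{|s|\leq1}\cut(\sigma(s))$ is a smooth image of
$[-1,1]\times\cut(x)$. It is a null set, because $m-k+1<m$. For $y$ outside it,
Taylor's formula gives
\[
\Delta_{x,v}(y)=\int_{-1}^1(1-|s|)\,H_{\sigma(s),\dot\sigma(s)}(y)\,ds ,
\]
and Minkowski's inequality yields $\|\Delta_{x,v}\|_q\leq C|v|^2$. \qed
\end{proof}

Table \ref{table} collects the consequences of Theorems \ref{th:iff},
\ref{th:generic} and \ref{th:examples}. The spheres show that the range
$p(m-1)\leq m$ cannot be enlarged in any dimension $m\geq2$. Kendall's planar
shape spaces are complex projective spaces, so their threshold is $p=2$ for any
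number of landmarks. This includes the space $\Sigma_2^5$ used in the simulations
of \citet{TEH21}.

\begin{table}[ht]
\centering
\caption{\it Exponents $1\leq p<\infty$ for which every $L^p$ density begets FSS
and a generic one is smeary. For all other finite $p$, a density begets FSS if and
only if it is smeary or has several means, and these densities form a closed
nowhere dense set.}
\vspace*{0.3cm}
\begin{tabular}{l||c}
\hline
Sample space & Exponents\\
\hline\hline
Circle, tori, real projective spaces, rotation groups & all $p$\\
Spheres $\mathbb S^m$, $m\geq2$ & $p\leq m/(m-1)$\\
Planar shape spaces $\Sigma_2^{l+2}=\mathbb CP^l$ & $p\leq2$\\
Quaternionic projective spaces $\mathbb HP^l$ & $p\leq4/3$\\
Cayley plane $\mathbb OP^2$ & $p\leq8/7$\\
\hline
\end{tabular}
\label{table}
\end{table}

\end{document}
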